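# Routing $T$-pairings: a threshold at half the minimum $T$-cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rizzi proved that if a minimum $T$-cut of an undirected graph has capacity $\lambda$, then the nodes of $T$ can be paired so that each pair, taken alone, can send $\lambda$ units of flow. We ask how much these flows must overlap. Let each pair send $\gamma\lambda$ units, each flow respecting the capacities by itself, and choose the pairing and the flows so as to minimize the congestion of their sum. We show that the worst-case congestion is $\Theta(\log|T|)$ for every fixed $0<\gamma<\frac12$ and $\Theta(|T|)$ for every fixed $\frac12<\gamma\le1$.

**Key words**: $T$-cut, $T$-pairing, congestion, tree packing, light spanner.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with positive capacities $c$. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$. We write $\lambda_G(u,v)$ for the least capacity of a cut separating $u$ from $v$. A *graft* $(G,T,c)$ also specifies a set $T\subseteq V$ of even size. A cut $\delta(S)$ is a *$T$-cut* if $|S\cap T|$ is odd, and $\lambda_{G,T}$ is the least capacity of a $T$-cut. A *$T$-pairing* is a partition of $T$ into pairs.

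Rizzi [16] proved that $\lambda_{G,T}$ is the maximum, over all $T$-pairings, of the smallest $\lambda_G(u,v)$ of a pair. So the value of a minimum $T$-cut is certified by $|T|/2$ flows, each of which may use the whole network. Edmonds and Johnson [8] give a different certificate, a fractional packing of $T$-joins. It fits into one copy of the network, but it lets each node of $T$ divide its flow among many partners. We study how far the two properties can be combined.

A *$\varphi$-routing* of a set $\mathcal P$ of pairs of nodes gives each pair $a\in\mathcal P$ a flow $f_a$ of value $\varphi$ between its two nodes, with $|f_a(e)|\le c(e)$ on every edge. Its *congestion* is
$$\max_{e\in E}\ \frac1{c(e)}\sum_{a\in\mathcal P}|f_a(e)|.$$
For $0<\gamma\le1$ and even $t$, let $C(\gamma,t)$ be the least number such that every graft with $|T|=t$ has a $T$-pairing with a $\gamma\lambda_{G,T}$-routing of congestion at most $C(\gamma,t)$. Rizzi's theorem gives $C(\gamma,t)\le t/2$. We consider two questions:

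- How does $C(\gamma,t)$ grow with $t$?
- How much can all the pairs of one $T$-pairing send at the same time, with congestion at most $1$?

For fixed $\gamma$, we show that $C(\gamma,t)$ is $\Theta(\log t)$ if $\gamma<\frac12$ and $\Theta(t)$ if $\gamma>\frac12$. The worst-case answer to the second question lies between $\Omega(\lambda_{G,T}/\log t)$ and $O(\lambda_{G,T}\log\log t/\log t)$. We do not close this last gap, we do not settle $\gamma=\frac12$, and we claim no polynomial algorithm.

We have not found the first question in the literature. The nearest results concern thin subgraphs and spanners. The strong thin tree theorem, announced in [14], can be combined with the logarithmic flow-cut gap [2, 10]. In a $\lambda$-edge-connected graph this gives a spanning tree whose edges can simultaneously send $\Omega(\lambda/\log|V|)$ each. Scaling those flows up to $\gamma\lambda$ need not keep them individually within the capacities, and a graft need not be $\lambda_{G,T}$-edge-connected. We do not use [14]. Anari, Charikar and Ramakrishnan [1] ask for a matching dominated, up to a small factor, by a given fractional bipartite matching in every cut or every metric. This constrains only the total load. Bodwin, Dinitz, Koranteng and Wang [4] found a threshold at a factor of two for the weight of fault-tolerant spanners. We borrow their idea of combining tree packings with light spanners.

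Section 2 collects the tools. Section 3 proves the threshold, assuming a theorem on routed forests. In Section 4 we group the nodes into classes, each with its own packing of trees, so that the packings have bounded overlap. In Section 5 we find short flows inside such a packing. Section 6 puts these together and proves the forest theorem.

## 2 Flows and Splittings

Fix a reference orientation of the edges. A *flow within $y$* is any $f:E\to\mathbb R$ with $|f|\le y$. A $u$–$v$ flow of value $\varphi$ has net outflow $\varphi$ at $u$, $-\varphi$ at $v$, and $0$ elsewhere. For disjoint node sets $A$ and $B$, let $c(A,B)$ be the capacity of the edges between them. We use the max-flow min-cut theorem in the following form.

**Lemma 2.1** *A vector $b\in\mathbb R^V$ with $b(V)=0$ is the net outflow of a flow within $y$ if and only if $b(S)\le y(\delta(S))$ for all $S\subseteq V$.*

Lovász [11] and Mader [12] proved that any node of an Eulerian multigraph can be split off completely without changing the edge-connectivity between any two other nodes.

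**Lemma 2.2** *Let $c$ be rational and $U\subseteq V$. There is a family of paths with positive rational weights, of total weight at most $c(e)$ on each edge $e$, with the following properties. Each path joins two nodes of $U$ and has no inner node in $U$. The graph $G^U$ on $U$, having one edge for each path with the weight as its capacity, satisfies $\lambda_{G^U}(u,v)=\lambda_G(u,v)$ for all $u,v\in U$.*

*Proof:* Scale the capacities to even integers and regard them as multiplicities. Split off the nodes outside $U$ one at a time, discard loops, and shorten the resulting trails to paths. □

A routing in $G^U$ lifts along the paths to a routing in $G$ of the same value and no larger congestion. Merging parallel edges is also harmless, since a flow can be divided among them in proportion to their capacities.

**Theorem 2.3 (Tutte [18], Nash-Williams [13])** *A multigraph has $k$ edge-disjoint spanning trees if and only if every partition of its nodes into $p$ blocks is crossed by at least $k(p-1)$ edges.*

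## 3 $T$-pairings: a threshold for the congestion

**Theorem 3.1** *Let $t\ge4$ be even and $0<\gamma\le 1$.*

*i) If $\gamma=\frac12-\varepsilon$ with $\varepsilon>0$, then $C(\gamma,t)=O(\varepsilon^{-3}\log t)$, with an absolute implied constant.*

*ii) If $d=\lceil2/\gamma\rceil+1$ and $t\ge d^4$, then $C(\gamma,t)\ge\frac\gamma4(\lfloor\log_dt\rfloor-1)$.*

*iii) If $\gamma>\frac12$, then $(\gamma-\frac12)t\le C(\gamma,t)\le t/2$.*

*Proof:* For $i)$ we may assume $\lambda=\lambda_{G,T}>0$. Theorem 6.1, applied with $U=T$, gives a forest on $T$ with a $\gamma\lambda$-routing of congestion $O(\varepsilon^{-3}\log t)$. Any two nodes of $T$ with $\lambda_G(u,v)\ge\lambda$ lie in the same component of this forest. By Rizzi's theorem, $T$ can be partitioned into pairs of this kind, so every component has an even number of nodes. Lemma 3.2 below now gives the pairing.

Part $ii)$ is Lemma 3.3 below with $\varphi=\gamma d$, since $\gamma d-1\ge\gamma d/2$.

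For $iii)$, the upper bound is Rizzi's theorem. For the lower bound take a cycle on $t$ nodes with unit capacities and $T=V$, so that $\lambda_{G,T}=2$. A flow of value $2\gamma$ between two nodes sends at most $1$ along each of the two arcs. Hence it sends at least $2\gamma-1$ along each. Every one of the $t/2$ pairs therefore puts at least $2\gamma-1$ on every edge. □

**Lemma 3.2** *Let $F$ be a forest whose nodes are nodes of $G$, and let $T\subseteq V(F)$ meet every component of $F$ in an even number of nodes. If the edges of $F$ have a $\varphi$-routing of congestion $\alpha$, then some $T$-pairing has a $\varphi$-routing of congestion at most $\alpha$. If the given flows are integral, the new flows can be taken integral.*

*Proof:* The $T$-join of $F$ decomposes into edge-disjoint paths whose ends form a $T$-pairing. Consider one of these paths, with ends $u,v$ and edges $a_1,\dots,a_h$, and put $z(e)=\max_i|f_{a_i}(e)|$. A cut separating $u$ from $v$ separates the ends of some $a_i$, so its $z$-capacity is at least $\varphi$. Thus there is a $u$–$v$ flow of value $\varphi$ within $z$, which is integral if the data are. Finally, $z\le c$ and $z\le\sum_i|f_{a_i}|$. □

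**Lemma 3.3** *Let $d\ge3$, let $t\ge d^4$ be even, and put $g=\lfloor\log_dt\rfloor-1$. There is a graft with $|T|=t$ and $\lambda_{G,T}=d$ in which, for every $\varphi>0$, every $\varphi$-routing of a $T$-pairing has congestion at least $(\varphi-1)g/(2d)$.*

*Proof:* Erdős and Sachs [9] constructed a $d$-regular graph of girth at least $g$ on at most $d^g$ nodes. Its bipartite double cover $G_0$ has girth at least $g$ and an even number $n\le t$ of nodes. Give $G_0$ unit capacities, add isolated edges of capacity $d$ to reach $t$ nodes, and let $T=V$. The graph $G_0$ is a union of $d$ disjoint perfect matchings, so $\lambda_{G,T}=d$.

Since $\varphi>0$, the nodes of $G_0$ are paired among themselves. Two such nodes are joined by at most one path with fewer than $g/2$ edges, and that path carries at most one unit. Hence $\sum_e|f_a(e)|\ge(\varphi-1)g/2$ for each of the $n/2$ pairs in $G_0$. The graph $G_0$ has $nd/2$ edges, and the bound follows. □

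**Corollary 3.4** *Every graft with $|T|=t\ge4$ has a $T$-pairing whose pairs can simultaneously send $\Omega(\lambda_{G,T}/\log t)$ units each within the capacities. For every large even $t$ there is a graft in which no $T$-pairing achieves more than $O(\lambda_{G,T}\log\log t/\log t)$.*

*Proof:* For the first claim take $\gamma=\frac14$ in Theorem 3.1 and scale the flows down. For the second take $d=\lceil\log t\rceil$ in Lemma 3.3. Congestion at most $1$ forces $\varphi/d\le1/d+2/g$. □

In Theorem 3.1 $i)$ one cannot insist that the pairing be optimal in the sense of [16]. Take two paths $a_1\dots a_p$ and $b_1\dots b_p$ with edges of capacity $p$. Add rungs $a_ib_i$, of capacity $p+1$ for $i\in\{1,p\}$ and of capacity $1$ otherwise. With $T=V$, the pairs $\{a_i,b_i\}$ have connectivity $2p+1=\lambda_{G,T}$, and all other pairs have connectivity at most $2p$. So the rungs form the only optimal pairing. They also form a cut of capacity $3p$, so every $\gamma\lambda_{G,T}$-routing of this pairing has congestion at least $\gamma|T|/3$.

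## 4 Connectivity classes: tree packings with bounded overlap

In the last example, all the classes of mutually $(2p+1)$-connected nodes depend on the same few edges. We now show that such sharing can be bounded if classes may be merged. Chekuri and Shepherd [7] pack Steiner forests by contracting sets with small boundary and splitting off. There, one tree may serve different groups in different forests. Here we need a single partition, with a separate packing for each of its classes.

**Theorem 4.1** *Let $c$, $\lambda>0$ and $0<\varepsilon<\frac12$ be rational. There are a partition $\mathcal X$ of $V$ and a positive integer $N$, with $k=N(\frac12-\varepsilon)\lambda$ and $\varepsilon k$ integral, for which the following holds. For each $X\in\mathcal X$ with $|X|\ge2$ there is a multigraph $H_X$ on $X$, each edge of which is represented by a path of $G$ with the same ends, such that:*

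*i) any two nodes with $\lambda_G(u,v)\ge\lambda$ lie in the same class of $\mathcal X$;*

*ii) each $H_X$ is a union of $k$ edge-disjoint spanning trees;*

*iii) each $e\in E$ lies on at most $Nc(e)$ paths of any one $H_X$, and on at most $Nc(e)/\varepsilon$ paths altogether.*

Put $\kappa=(1-\varepsilon)\lambda$. Call a node set $X$ *anchored* in a capacity function $x$ if one can add a new node $o$, and edges at $o$ of total capacity less than $\lambda$, so that any two nodes of $X$ become $\kappa$-connected. All capacities in this section are rational.

*Proof of Theorem 4.1:* Apply Lemma 4.2 below with $Y=V$ and $\mu=0$. It gives a partition $\mathcal X$ satisfying $i)$, and functions $x_X\le c$ with $\sum_Xx_X\le c/\varepsilon$, such that each $X$ is anchored in $x_X$.

Fix $X$ with $|X|\ge2$. Add $o$ to $(G,x_X)$ and apply Lemma 2.2 with $U=X\cup\{o\}$. Then delete $o$ together with the paths ending there, whose total weight is less than $\lambda$. The remaining paths lie in $G$.

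Consider a partition of $X$ into $p\ge2$ blocks. Before the deletion, each block had a boundary of capacity at least $\kappa$. So the remaining edges between blocks have capacity at least
$$\frac{p\kappa-\lambda}2\ \ge\ (p-1)\Big(\kappa-\frac\lambda2\Big)=(p-1)\Big(\frac12-\varepsilon\Big)\lambda .$$
The inequality holds because the two sides differ by $(p-2)(\lambda-\kappa)/2$. Multiply all weights by a suitable common $N$, regard them as multiplicities, and keep the $k$ trees given by Theorem 2.3. □

For a nonempty set $Y\subseteq V$ and $\mu:Y\to\mathbb Q_+$, call $(Y,\mu)$ *admissible* if
$$\mu(Y)<\kappa\qquad\text{and}\qquad\mu(v)\ge(1-\varepsilon)\,c(\{v\},V\setminus Y)\quad\text{for all }v\in Y.$$
An admissible set has $c(\delta(Y))<\lambda$. The number $\mu(v)$ bounds the flow that an outside class may bring into $Y$ at $v$. In the next lemma, $y$ is the capacity reserved for such flows.

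**Lemma 4.2** *Let $(Y,\mu)$ be admissible. There are a partition $\mathcal X$ of $Y$ and nonnegative functions $y$ and $x_X$ ($X\in\mathcal X$) on the edges of $G[Y]$ such that:*

*(a) if a flow in $G[Y]$ within $c$ has net outflow $b$ with $|b|\le\mu$, then $b$ is also the net outflow of a flow within $y$;*

*(b) $y+\varepsilon\sum_Xx_X\le c$, and $x_X\le c$ for every $X$;*

*(c) every $X$ is anchored in $x_X$;*

*(d) any two nodes of $Y$ with $\lambda_G(u,v)\ge\lambda$ lie in the same class.*

*Proof:* We use induction on $|Y|$. For $S\subseteq Y$ let $\beta(S)=\min\{\mu(S),\mu(Y\setminus S)\}$. Every $b$ with $b(Y)=0$ and $|b|\le\mu$ satisfies $b(S)\le\beta(S)$. There are two possibilities.

*Case 1:* $(1-\varepsilon)\,c(S,Y\setminus S)<\beta(S)$ for some $S\subseteq Y$.

We cut $Y$ along a sparsest cut, as in well-linked decompositions (see [15]). Among the sets with $\beta(S)>0$, choose $S$ minimizing $\sigma=c(S,Y\setminus S)/\beta(S)$. Put $s=1/\max\{1,\sigma\}$. Then
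$$1-\varepsilon<s\le1\qquad\text{and}\qquad s\,c(S,Y\setminus S)\le\beta(S).$$
For $Z\in\{S,Y\setminus S\}$ and $v\in Z$, define
$$\mu_Z(v)=\mu(v)+s\,c(\{v\},Y\setminus Z).$$
We have $\mu_Z(Z)\le\mu(Z)+\beta(S)\le\mu(Y)<\kappa$. Since $s>1-\varepsilon$, both pairs $(Z,\mu_Z)$ are admissible.

Apply induction to both, and take the union of the two partitions with their functions $x_X$. Let $y$ equal $y_Z$ inside each $Z$ and $sc$ on the edges between $S$ and $Y\setminus S$. Properties (b) and (c) are inherited. So is (d), because $c(\delta(S))<\lambda$.

For (a), we first claim that $b$ is the net outflow of a flow within $sc$. This is trivial if $s=1$. Otherwise the choice of $S$ gives $b(A)\le\beta(A)\le s\,c(A,Y\setminus A)$ for all $A\subseteq Y$, and Lemma 2.1 applies. The restriction of this flow to $G[Z]$ has net outflow at most $\mu_Z$ in absolute value. By induction we can replace the restriction by a flow within $y_Z$. This proves (a).

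*Case 2:* $(1-\varepsilon)\,c(S,Y\setminus S)\ge\beta(S)$ for all $S\subseteq Y$.

Put $\mu^+=\mu/(1-\varepsilon)$. By Lemma 2.1,
$$\text{every $b$ with $b(Y)=0$ and $|b|\le\mu^+$ is the net outflow of a flow in $G[Y]$ within $c$.}\tag{1}$$
Add to $G[Y]$ a node $o$, joined to each $v\in Y$ with capacity $\mu^+(v)$. These edges have total capacity less than $\lambda$. In the new graph a set $S\subseteq Y$ has boundary capacity
$$d(S)=c(S,Y\setminus S)+\mu^+(S).$$
Call $S$ *small* if $\emptyset\ne S\subsetneq Y$ and $d(S)<\kappa$.

Cover the union of all small sets by small sets $Z_1,\dots,Z_q$, with $\sum_i|Z_i|$ as small as possible. These sets are disjoint. Indeed,
$$d(Z_i\setminus Z_j)+d(Z_j\setminus Z_i)\le d(Z_i)+d(Z_j)<2\kappa,$$
so if two of them met, one could be replaced by its difference with the other, or dropped if that difference is empty. Let $X_0=Y\setminus\bigcup_iZ_i$.

For $Z\in\{Z_1,\dots,Z_q\}$ and $v\in Z$, define
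$$\mu_Z(v)=\mu^+(v)+c(\{v\},Y\setminus Z).$$
Then $\mu_Z(Z)=d(Z)<\kappa$, and $(Z,\mu_Z)$ is admissible. Apply induction to each $Z$. Let $x$ equal $y_Z$ inside each $Z$ and $c$ on the other edges of $G[Y]$. The function $x$ has the following property:

$(*)$ *If a flow in $G[Y]$ within $c$ has net outflow $b$, and $|b(v)|\le\mu^+(v)$ for all $v\notin X_0$, then $b$ is the net outflow of a flow within $x$.*

Indeed, the restriction of the flow to each $G[Z]$ has net outflow at most $\mu_Z$ in absolute value. It can therefore be replaced by a flow within $y_Z$.

Let $\mathcal X$ consist of the classes found in the sets $Z$, together with $X_0$ if it is nonempty. Put
$$x_{X_0}=x,\qquad y=(1-\varepsilon)x .$$

For (a), apply (1) and $(*)$ to $b/(1-\varepsilon)$, and multiply the resulting flow by $1-\varepsilon$.

For (b), note that $y+\varepsilon x_{X_0}=x$. Inside a set $Z$ the required inequality is therefore the one given by induction. On the other edges it reads $x\le c$, which holds everywhere.

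For (c) only $X_0$ needs checking. Let $u,v\in X_0$. In $G[Y]+o$, a cut separating $u$ from $v$ has a shore $S\subsetneq Y$ containing one of them. This shore is not small, so there is a $u$–$v$ flow of value $\kappa$ in $G[Y]+o$. By $(*)$ its part in $G[Y]$ can be replaced by a flow within $x$.

Finally, (d) follows by induction, since $c(\delta(Z))<\lambda$ for every $Z$.

When $|Y|=1$ we are in Case 2 with $q=0$, so the induction needs no separate start. □

## 5 Light spanners and short flows

Let $H$ be a multigraph with positive edge lengths $w$, and let $r$ be a positive integer. For an edge $e$, let $D_w(e)$ be the least total length of $r$ edge-disjoint paths joining the ends of $e$.

**Lemma 5.1** *Let $H$ have $n\ge2$ nodes and be a union of $k$ edge-disjoint spanning trees. Let $0<\varepsilon<1$ and $r\le(1-\varepsilon)k$. For all positive lengths $\ell$, some spanning tree $B$ of $H$ satisfies*
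$$\sum_{e\in B}D_\ell(e)=O(\varepsilon^{-2}\log n)\,\ell(E(H)).$$

We need the following case of a theorem on light spanners.

**Theorem 5.2 (Chechik and Wulff-Nilsen [6])** *There is a constant $A\ge1$ with the following property. Every connected graph with $n\ge2$ nodes and positive lengths has a spanning subgraph that increases distances by a factor of at most $A\ln n$, and whose total length is at most $A$ times that of a minimum spanning tree.*

The theorem extends to multigraphs by keeping a shortest edge from each parallel class. Put $\Gamma=4A^2\varepsilon^{-1}\ln n$, and call an edge $e$ *slow for $w$* if $D_w(e)\ge\Gamma r\,w(e)$.

*Proof of Lemma 5.1:* We lengthen the slow edges. Define
$$w_0=\ell,\qquad w_{i+1}(e)=\max\Big\{\ell(e),\ \frac{D_{w_i}(e)}{\Gamma r}\Big\}.$$
Since $D_w$ is monotone in $w$, the sequence $(w_i)$ is nondecreasing. If $w_i(e)>\ell(e)$, then
$$\Gamma r\,w_i(e)=D_{w_{i-1}}(e)\le D_{w_i}(e),$$
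so $e$ is slow for $w_i$. Lemma 5.3 below then gives
$$w_i(E(H))\le\ell(E(H))+\Big(1-\frac\varepsilon2\Big)w_i(E(H)).$$
Hence the sequence converges to some $w\ge\ell$ with $w(E(H))\le2\ell(E(H))/\varepsilon$. By continuity, $D_w(e)\le\Gamma r\,w(e)$ for every $e$. Let $B$ be the $w$-shortest of the $k$ trees. Then
$$\sum_{e\in B}D_\ell(e)\le\sum_{e\in B}D_w(e)\le\frac{\Gamma r}k\,w(E(H))\le\frac{2\Gamma}\varepsilon\,\ell(E(H)).\qquad\square$$

**Lemma 5.3** *Under the assumptions of Lemma 5.1, and for all positive lengths $w$, the slow edges have total length at most $(1-\frac\varepsilon2)\,w(E(H))$.*

*Proof:* Let $B_1,\dots,B_r$ be the $r$ shortest of the $k$ trees, and let $R_0$ consist of the edges of the other trees. For $i=1,\dots,r$ we find a set $Q_i\subseteq R_{i-1}$, and put $R_i=R_{i-1}\setminus Q_i$, so that:

- $w(Q_i)\le\frac\varepsilon2\,w(B_i)$;
- the ends of every $e\in R_{i-1}$ are joined in $B_i\cup Q_i$ by a path of length at most $\frac\Gamma2\,w(e)$.

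To do so we use a rescaling due to Bartal, Filtser and Neiman [3]. Multiply the lengths on $B_i$ by $\varepsilon/(2A)$, and apply Theorem 5.2 to $B_i\cup R_{i-1}$. Let $Q_i$ be the set of spanner edges in $R_{i-1}$. The spanner has modified length at most $\frac\varepsilon2w(B_i)$, which gives the first property. It joins the ends of $e\in R_{i-1}$ by a path of modified length at most $A\ln n\cdot w(e)$. The true length of this path is at most $2A/\varepsilon$ times larger, which gives the second.

The graphs $B_i\cup Q_i$ are edge-disjoint. So every $e\in R_r$ has $D_w(e)\le\frac\Gamma2r\,w(e)$ and is not slow. The edges outside $R_r$ have total length at most
$$\Big(1+\frac\varepsilon2\Big)\frac rk\,w(E(H))\le\Big(1-\frac\varepsilon2\Big)w(E(H)).\qquad\square$$

## 6 Routed forests as a generalization of routed $T$-pairings

As with a Gomory-Hu tree, the edges of the forests below need not be edges of $G$.

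**Theorem 6.1** *Let $U\subseteq V$ with $|U|\ge2$, and let $\lambda>0$ and $0<\varepsilon<\frac12$. There is a forest $F$ with node set $U$ such that:*

*i) any two nodes of $U$ with $\lambda_G(u,v)\ge\lambda$ lie in the same component of $F$;*

*ii) the edges of $F$ have a $(\frac12-\varepsilon)\lambda$-routing of congestion $O(\varepsilon^{-3}\log|U|)$.*

By Rizzi's theorem and Lemma 3.2, this one routed forest serves every even set $T\subseteq U$ with $\lambda_{G,T}\ge\lambda$.

*Proof:* It suffices to treat rational data and to obtain flows of value
$$\varphi=(1-\varepsilon)\big(\tfrac12-\varepsilon\big)\lambda .$$
To deduce the general case, choose a rational $\varepsilon'\in[\varepsilon/4,\varepsilon/3]$, rational capacities $c'$ between $(1-\varepsilon')c$ and $c$, and a rational $\lambda'$ between $(1-2\varepsilon')\lambda$ and $(1-\varepsilon')\lambda$. Nodes that are $\lambda$-connected for $c$ are $\lambda'$-connected for $c'$. The flows obtained for the primed data have value at least $(\frac12-\frac52\varepsilon')\lambda\ge(\frac12-\varepsilon)\lambda$, and they can be scaled down.

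By Lemma 2.2 we may assume that $V=U$. After merging parallel edges we have $|E|\le|U|^2$, and we may assume $E\neq\emptyset$. Take $\mathcal X$, $N$, $k$ and the multigraphs $H_X$ from Theorem 4.1. An *$\mathcal X$-forest* is a forest whose components have exactly the classes of $\mathcal X$ as node sets. Every $\mathcal X$-forest satisfies $i)$.

Given positive lengths $\ell$ on $E$, define the *cost* of a routing as $\sum_a\sum_e\ell(e)|f_a(e)|$. Give each edge of $H_X$ the length of its path. Apply Lemma 5.1 to each $H_X$ with $r=(1-\varepsilon)k=N\varphi$. The resulting trees form an $\mathcal X$-forest.

For each edge of this forest, send $1/N$ units along each of its $r$ edge-disjoint paths in $H_X$, and lift the result to $G$. This gives a flow of value $\varphi$, which is within $c$ by the first bound in Theorem 4.1 $iii)$. By the second bound there, the cost of this routing is at most
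$$O(\varepsilon^{-2}\log|U|)\sum_X\frac{\ell(E(H_X))}N\ \le\ K\sum_{e\in E}c(e)\ell(e),\qquad K=O(\varepsilon^{-3}\log|U|).$$
Lemma 6.2 below completes the proof. □

The last step combines the usual exponential potential for congestion (see [17]) with basis exchange. It uses the fact that each single flow is within $c$.

**Lemma 6.2** *Suppose that for all positive lengths $\ell$ some $\mathcal X$-forest has a $\varphi$-routing of cost at most $K\sum_ec(e)\ell(e)$. Then some $\mathcal X$-forest has a $\varphi$-routing of congestion at most $4K+\ln|E|$.*

*Proof:* For a routed $\mathcal X$-forest put
$$L(e)=\sum_a\frac{|f_a(e)|}{c(e)},\qquad p(e)=\exp L(e),\qquad\Phi=\sum_ep(e).$$
By compactness, some forest $F$ with a routing $(f_a)$ minimizes $\Phi$. For the lengths $\ell=p/c$, the hypothesis gives a forest $F^*$ with a routing $(f^*_a)$ of cost at most $K\Phi$.

By Brualdi's exchange theorem [5], applied in each class, there is a bijection $\pi:E(F)\to E(F^*)$ such that $F-a+\pi(a)$ is an $\mathcal X$-forest for every $a$. Replace $a$ and its flow by $\pi(a)$ and its flow. This multiplies $p(e)$ by $\exp(z^*-z)$, where
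$$z=\frac{|f_a(e)|}{c(e)}\qquad\text{and}\qquad z^*=\frac{|f^*_{\pi(a)}(e)|}{c(e)}$$
both lie in $[0,1]$. In this range
$$\exp(z^*-z)-1\le(\exp(z^*)-1)+(\exp(-z)-1)\le2z^*-\frac z2 .$$
The exchange cannot decrease $\Phi$, so
$$\sum_e\ell(e)|f_a(e)|\le4\sum_e\ell(e)|f^*_{\pi(a)}(e)|.$$
Summing over $a$ gives $\sum_ep(e)L(e)\le4K\Phi$.

Now $q=p/\Phi$ is a probability distribution on $E$, and its entropy is at most $\ln|E|$. Hence
$$4K\ge\sum_eq(e)L(e)=\ln\Phi+\sum_eq(e)\ln q(e)\ge\max_eL(e)-\ln|E|.\qquad\square$$

For unit capacities the flows can be replaced by edge-disjoint paths.

**Corollary 6.3** *Let $(G,T)$ be a graft on $n$ nodes with unit capacities, parallel edges being allowed. Let $T\neq\emptyset$ and $0<\varepsilon<\frac12$. There is a $T$-pairing in which each pair is joined by $\lfloor(\frac12-\varepsilon)\lambda_{G,T}\rfloor$ edge-disjoint paths, and every edge lies on $O(\varepsilon^{-3}\log n)$ paths altogether.*

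*Proof:* We may assume $\lambda=\lambda_{G,T}>0$. Merge parallel edges into integral capacities. Follow the proof of Theorem 6.1 with $U=V$ and a rational parameter in $[\varepsilon/2,2\varepsilon/3]$. No rounding of capacities is needed, and $\varphi\ge\varphi_0=\lfloor(\frac12-\varepsilon)\lambda\rfloor$.

Minimum-cost flows are integral, so the hypothesis of Lemma 6.2 holds with integral flows of value $\varphi_0$. The proof of that lemma only exchanges whole flows, so it applies with all flows required to be integral. Rizzi's theorem and Lemma 3.2 then give a $T$-pairing with integral flows.

Decompose these flows into paths. Within each parallel class, assign the paths to the edges in cyclic order, treating one pair after another. The paths of one pair then receive distinct edges. Each edge receives a number of paths that is at most the congestion, rounded up. □
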